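# Learning ergodic dynamical systems from one trajectory requires prior knowledge or unbounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adams and Nobel (2001) showed that a measurable ergodic map can be reconstructed from one orbit if its invariant measure $\mu$ lies within a known factor of a known reference measure. We prove that without such knowledge reconstruction is impossible. No algorithm succeeds for all ergodic maps of the interval, even if the map is known up to isomorphism and its invariant density is bounded away from zero and infinity. It follows that no algorithm learns every noiseless binary target from every stationary ergodic process. We then determine what makes learning possible. For convex families of invariant densities that contain the uniform density and are closed under rearrangement, we give a necessary and sufficient condition, which concerns only the small values of the density. With no knowledge of $\mu$, a predictor that also reads a window of recent unlabelled inputs can be universally consistent exactly when the window length is unbounded. Both positive results are attained by Tikhonov least squares with a regularisation parameter computed from the data.

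## 1. Introduction

Many methods fit a model of a dynamical system to one long orbit. Examples include analogue forecasting (Lorenz, 1969), Echo State Networks (Jaeger, 2001) and extended dynamic mode decomposition (Williams et al., 2015). In the simplest setting a map $\phi$ is ergodic with respect to an unknown measure $\mu$. We see the states $x_k=\phi^k(x_0)$ and the exact values $u_k=u(x_k)$ of a measurable target function. The choice $u=\phi$ is the problem of reconstructing the dynamics. Given a feature map $g$, Tikhonov least squares returns the readout $W$ that minimises

$$
\frac1n\sum_{k=0}^{n-1}\big(W^\top g(x_k)-u_k\big)^2+\lambda\|W\|^2 .
$$

Hart, Hook and Dawes (2021) showed that, with the features of an Echo State Network, this procedure approximates $u$ in $L^2(\mu)$. Their argument compares the trained readout with one fixed good readout through the penalised objective. It needs the ergodic theorem, but no mixing assumption. The admissible $\lambda$ and $n$ depend on the system and the target. We use their comparison argument on a different question:

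> Is there a single algorithm whose output converges to $u$ in $L^2(\mu)$ for every ergodic system and every measurable target? If not, what else does an algorithm need?

The closest result is due to Adams and Nobel (2001). Given a reference measure $\rho$ and a constant $C$, they construct an estimator that converges in measure to every ergodic map whose invariant measure satisfies $1/C\le d\mu/d\rho\le C$. Both $\rho$ and $C$ must be known; see also the survey by McGoff et al. (2015). Nobel and Adams (2001) treat general targets with additive noise under the same kind of assumption. To our knowledge it has remained open whether any such assumption is needed.

The known negative results do not decide this. Adams and Nobel (2001) rule out the stronger requirement that the estimate *equal* $\phi$ outside a set of vanishing measure. Adams and Nobel (1998) rule out universal density estimation. Nobel (1999) rules out universal regression and classification when the labels may be noisy, so in that setting the regularisation must be tailored to the process (Steinwart et al., 2009). For noiseless labels, Hanneke (2021) shows that each stationary process admits a learner tailored to it. He also shows that no one learner serves all processes admitting such a learner, but that class contains many non-stationary processes. Recent work on single trajectories concerns finite-sample bounds (Kachaiev et al., 2026; Kühl and Gottschalk, 2026). Such bounds need additional assumptions, since the ergodic theorem has no universal rate (Kachurovskii, 1996).

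We answer the question in three parts.

1. **There is no such algorithm** (Theorem 4.2 and Corollary 4.5). This holds inside every non-atomic ergodic isomorphism class of invertible maps. It already holds when $\rho$ is known and only $C$ is unknown.
2. **The prior knowledge needed can be characterised** (Theorems 3.5, 3.6 and 4.6). For a convex family of densities $p$ that contains the uniform density and is closed under rearrangement, learning is possible exactly when $\sup_p\rho\{p<t\}\to0$ as $t\to0$. If convergence is required along every generic data sequence, a related condition characterises all convex families of non-atomic measures.
3. **Memory can replace prior knowledge** (Theorem 5.1). A predictor that reads its last $L_n$ inputs can be universally consistent if and only if $L_n\to\infty$.

Section 2 collects the ergodic theory we need. Section 3 gives a rule for choosing $\lambda$ and proves that it works. Section 4 proves the impossibility theorem, and Section 5 treats memory. Section 6 gives examples, including a positive result for unknown attractors of known dimension. Section 7 discusses what remains open.

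## 2. Preliminaries on Ergodic Theory

Throughout, $X$ is a compact metric space and a *target* is a Borel function $u:X\to[0,1]$. A Borel map preserving a probability measure is *ergodic* if each invariant set has measure $0$ or $1$. A stationary process is ergodic if its shift is. The orbit of an ergodic map, started from $x_0\sim\mu$, is such a process.

**Definition 2.1.** (Generic data) A sequence $(x_k,u_k)_{k\ge0}$ is *generic* for $(\mu,u)$ if $u_k=u(x_k)$ for all $k$, and

$$
\frac1n\sum_{k=0}^{n-1}F(x_k,u_k)\longrightarrow\int F(x,u(x))\,d\mu(x)
$$

for every continuous $F:X\times[0,1]\to\mathbb R$.

**Proposition 2.2.** *If $(x_k)$ is stationary and ergodic with marginal $\mu$, and $u$ is a target, then $(x_k,u(x_k))$ is almost surely generic for $(\mu,u)$.*

*Proof.* Apply the ergodic theorem (Birkhoff, 1931) to a countable dense set of functions $F$. ∎

**Definition 2.3.** (Learner) A *learner* is a sequence of Borel maps $\hat u_n:X\times(X\times[0,1])^n\to[0,1]$. We suppress the data $(x_k,u_k)_{k<n}$ and regard $\hat u_n$ as a function on $X$.

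- It is *generically consistent* for a family $\mathcal M$ of probability measures if $\|\hat u_n-u\|_{L^2(\mu)}\to0$ whenever $\mu\in\mathcal M$ and the data are generic for $(\mu,u)$.
- It is *consistent in mean* for a given stationary process with marginal $\mu$, and a given target, if $\mathbb E\|\hat u_n-u\|^2_{L^2(\mu)}\to0$.
- It *reconstructs* an ergodic system $(\phi,\mu)$ on $[0,1]$ if it is consistent in mean for the orbit of $x_0\sim\mu$ and the target $u=\phi$.

By Proposition 2.2, generic consistency gives almost sure convergence, and hence consistency in mean, for every stationary ergodic process with marginal in $\mathcal M$.

An *isomorphism* between standard Borel spaces with finite measures is a Borel map that carries the first measure to the second and is injective off a null set. It is an *automorphism* if the two measure spaces coincide. We identify maps that agree almost everywhere. We use three classical results.

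**Theorem 2.4.** (Isomorphism theorem; Kechris, 1995, Theorem 17.41) *Any two standard Borel spaces with non-atomic measures of the same finite mass are isomorphic.*

**Theorem 2.5.** (Rokhlin's lemma; Halmos, 1956) *Let $R$ be an ergodic automorphism of a non-atomic standard probability space. Almost every orbit of $R$ is infinite. For all $m\ge1$ and $\delta>0$ there is a set $B$ such that $B,RB,\dots,R^{m-1}B$ are disjoint and their union has measure greater than $1-\delta$.*

**Theorem 2.6.** (Halmos, 1956; Kechris, 2010) *The automorphisms of a non-atomic Borel probability measure on a compact metric space form a Polish group under convergence in measure.*

## 3. A Training Theorem for Self-Tuned Tikhonov Least Squares

### 3.1. Preliminaries

**Definition 3.1.** (Universal features) Let $H$ be a separable real Hilbert space with inner product $V^\top W$. A continuous map $g:X\to H$ with $\|g\|\le1$ is a *universal feature map* if the functions $W^\top g$, for $W\in H$, are dense in $C(X)$.

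Such maps always exist. Take $g=(2^{-i}e_i)_{i\ge1}$, where $(e_i)$ is dense in the unit ball of $C(X)$. For $X\subset\mathbb R^d$ one can instead use neurons $e_i(x)=\tanh(c_i^\top x+\theta_i)$ with parameters drawn independently from a law of full support. These are almost surely universal by Hornik (1991). We fix a universal $g$.

For a probability measure $\nu$, let $\Sigma_\nu=\int gg^\top d\nu$ be its Gram operator, so that $W^\top\Sigma_\nu W=\|W^\top g\|_{L^2(\nu)}^2$. We write $\Sigma_n$ for the Gram operator of the empirical measure of $x_0,\dots,x_{n-1}$. Operators carry the operator norm.

**Lemma 3.2.** *Probability measures $\nu_n$ converge weakly to $\mu$ if and only if $\|\Sigma_{\nu_n}-\Sigma_\mu\|\to0$.*

*Proof.* The norm equals $\sup_{\|W\|\le1}|\int(W^\top g)^2\,d(\nu_n-\mu)|$. The functions in this supremum are uniformly bounded and equicontinuous, so they form a totally bounded subset of $C(X)$. Weak convergence is therefore uniform over them. Conversely, the functions $(W^\top g)^2$, for $W\in H$, are dense among the non-negative continuous functions. ∎

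Put

$$
\Psi_{n,\lambda}(W)=\frac1n\sum_{k=0}^{n-1}\big(W^\top g(x_k)-u_k\big)^2+\lambda\|W\|^2 ,
$$

and for $\lambda>0$ let $W_{n,\lambda}$ be its unique minimiser. If the data are generic for $(\mu,u)$, then for each fixed $V\in H$,

$$
\Psi_{n,0}(V)\to\|V^\top g-u\|^2_{L^2(\mu)},\qquad \|\Sigma_n-\Sigma_\mu\|\to0. \tag{1}
$$

By universality, the first limit can be made arbitrarily small by the choice of $V$. The next lemma is the form of the comparison argument that we need.

**Lemma 3.3.** *For all $V\in H$ and $\lambda>0$,*

$$
(W_{n,\lambda}-V)^\top(\Sigma_n+\lambda I)(W_{n,\lambda}-V)\le\Psi_{n,\lambda}(V).
$$

*Proof.* Expanding the quadratic $\Psi_{n,\lambda}$ about its minimiser shows that the left side equals $\Psi_{n,\lambda}(V)-\Psi_{n,\lambda}(W_{n,\lambda})$. The subtracted term is non-negative. ∎

### 3.2. Contiguous families

We describe prior knowledge by a non-empty family $\mathcal M$ known to contain $\mu$. The following property is named after the contiguity of Le Cam (1960).

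**Definition 3.4.** (Contiguous family) The family $\mathcal M$ is *contiguous* if, whenever $\nu_n\in\mathcal M$ converge weakly to $\mu\in\mathcal M$ and Borel sets $A_n$ satisfy $\nu_n(A_n)\to0$, we also have $\mu(A_n)\to0$.

No reference measure appears in this definition. Suppose, however, that $\mathcal M=\{p\rho:p\in\mathcal D\}$ for a set $\mathcal D$ of densities with respect to a probability measure $\rho$, and that

$$
\lim_{t\downarrow0}\ \sup_{p\in\mathcal D}\rho\{p<t\}=0. \tag{2}
$$

Then $\mathcal M$ is contiguous. Indeed, if $\nu_n=p_n\rho$, then $\rho(A_n)\le\rho\{p_n<t\}+\nu_n(A_n)/t$ for every $t>0$. Thus $\nu_n(A_n)\to0$ implies $\rho(A_n)\to0$, and so $\mu(A_n)\to0$. The families of Adams and Nobel (2001) satisfy (2).

### 3.3. The training theorem

We take $\lambda$ to be slightly larger than the distance from the empirical Gram operator to the Gram operators allowed by $\mathcal M$:

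$$
\lambda_n=\frac1n+\inf_{\nu\in\mathcal M}\|\Sigma_n-\Sigma_\nu\|,\qquad
\hat u_n=\operatorname{clip}\big(W_{n,\lambda_n}^\top g\big). \tag{3}
$$

Here $\operatorname{clip}$ is projection onto $[0,1]$. This parameter tends to zero however slowly the time averages converge. It is also large enough for Lemma 3.3 to control the error under some member of $\mathcal M$ close to $\mu$. Contiguity then transfers that control to $\mu$.

Comparing empirical and population norms to control least squares is a familiar idea for independent samples (Schuurmans, 1997; Cohen et al., 2013).

**Theorem 3.5.** *If $\mathcal M$ is contiguous, then the learner (3) is generically consistent for $\mathcal M$.*

*Proof.* Let the data be generic for $(\mu,u)$, with $\mu\in\mathcal M$. By (1),

$$
\lambda_n\le \frac1n+\|\Sigma_n-\Sigma_\mu\|\to0 .
$$

Choose $\nu_n\in\mathcal M$ with $\|\Sigma_n-\Sigma_{\nu_n}\|\le\lambda_n$. Then $\nu_n\to\mu$ weakly by Lemma 3.2, and $\Sigma_{\nu_n}\preceq\Sigma_n+\lambda_nI$. Write $W_n=W_{n,\lambda_n}$. Lemma 3.3 gives

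$$
\|(W_n-V)^\top g\|^2_{L^2(\nu_n)}\le\Psi_{n,\lambda_n}(V)\qquad\text{for every }V\in H. \tag{4}
$$

Choose $V_i$ with $\|V_i^\top g-u\|^2_{L^2(\mu)}<1/i$. By (1), for each $i$ we have $\Psi_{n,\lambda_n}(V_i)<1/i$ for all large $n$. Hence there are integers $i(n)\to\infty$ with $\Psi_{n,\lambda_n}(V_{i(n)})\to0$.

Fix $\epsilon>0$ and let $A_n=\{|(W_n-V_{i(n)})^\top g|>\epsilon\}$. By (4) and Markov's inequality, $\nu_n(A_n)\to0$. By contiguity, $\mu(A_n)\to0$. Since $V_{i(n)}^\top g\to u$ in $L^2(\mu)$, it follows that $W_n^\top g\to u$ in $\mu$-measure. The clipped functions are bounded, so they converge in $L^2(\mu)$. ∎

Every Polish space embeds in the compact cube $[0,1]^{\mathbb N}$, and a map into that cube can be learned one coordinate at a time. So the theorem also gives reconstruction in measure on Polish spaces under (2). Compared with Adams and Nobel (2001), the upper bound on the density is removed and the lower bound is weakened.

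### 3.4. Necessity for convex families

The next proof concatenates samples from a sequence of misleading distributions, a device used for individual sequences by Nobel et al. (1998).

**Theorem 3.6.** *A convex family $\mathcal M$ of non-atomic probability measures admits a generically consistent learner if and only if it is contiguous.*

*Proof.* Sufficiency is Theorem 3.5. Suppose that a generically consistent learner exists and that $\mathcal M$ is not contiguous. After passing to a subsequence, there are $\nu_i\to\mu$ in $\mathcal M$, sets $A_i$ and $\eta>0$ with $\nu_i(A_i)\to0$ and $\mu(A_i)\ge4\eta^2$. Put

$$
\mu_i=(1-1/i)\nu_i+\mu/i\in\mathcal M .
$$

Generate data in stages. In stage $i$, draw new points independently from $\mu_i$ and label them by $\mathbf 1_{A_i}$. End the stage after the first new draw at which $\|\hat u_n-\mathbf 1_{A_i}\|_{L^2(\mu)}\le\eta$. Almost surely all points drawn are distinct.

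Each stage ends almost surely. Indeed, if the draws of stage $i$ were continued for ever, the data would almost surely be generic for $(\mu_i,u')$, where $u'$ is $\mathbf 1_{A_i}$ altered at the finitely many earlier points. The learner would then converge to $\mathbf 1_{A_i}$ in $L^2(\mu_i)$, and also in $L^2(\mu)$ because $\mu\le i\mu_i$.

The law of a labelled point in stage $i$ converges weakly to $\mu\otimes\delta_0$ as $i\to\infty$. Apply the strong law for bounded martingale differences to a countable dense set of continuous functions. It shows that the empirical measures of the whole sequence converge almost surely to $\mu\otimes\delta_0$.

Let $u$ be the indicator of the countable set of points labelled $1$. Then $u=0$ $\mu$-almost everywhere, and the data are generic for $(\mu,u)$. But at the end of every stage, $\|\hat u_n-u\|_{L^2(\mu)}\ge2\eta-\eta=\eta$. This is a contradiction. ∎

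This proof places the misleading labels on a null set, which a stationary process with marginal $\mu$ never visits. It therefore says nothing about typical orbits. Those require a different construction.

## 4. No learner reconstructs every ergodic system

In this section $\rho$ is Lebesgue measure on $[0,1]$, and all invariant measures are absolutely continuous. Using binary expansions, we identify $[0,1]$ with $X=\{0,1\}^{\mathbb N}$ up to a countable set. We write $[x]_j$ for the first $j$ digits of $x$, $b(x)$ for its first digit, and $\oplus$ for digitwise addition modulo $2$. For a word $s$, $Q_s$ is the set of points beginning with $s$.

**Definition 4.1.** (Symmetric family) A set $\mathcal D$ of probability densities is *symmetric* if, whenever it contains $p$, it contains every density with the same distribution under $\rho$. We put

$$
\kappa(\mathcal D)=\lim_{t\downarrow0}\ \sup_{p\in\mathcal D}\rho\{0<p<t\}.
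$$

Fix an ergodic automorphism $R$ of $(X,\rho)$. Each isomorphism $\chi:(X,\rho)\to(X,\nu)$ defines a *copy* $\phi=\chi R\chi^{-1}$ of $R$, which is ergodic with respect to $\nu$.

We show that even the first digit of $\phi$ cannot be learned. A *digit learner* is a sequence $f$ of Borel maps $f_n:X\times X^{n+1}\to[0,1]$, which predicts $b(\phi(y))$ from a query $y$ and an orbit segment. Its mean error on the copy defined by $\chi$ is

$$
\mathcal E_n(f,\chi)=\iint\big|f_n(\chi w;\chi z,\chi Rz,\dots,\chi R^nz)-b(\chi Rw)\big|\,d\rho(w)\,d\rho(z).
$$

**Theorem 4.2.** *Let $R$ be any ergodic automorphism of $(X,\rho)$, and let $\mathcal D$ be symmetric with $\kappa=\kappa(\mathcal D)>0$. Suppose the mean error of a digit learner $f$ tends to zero on every copy of $R$ with invariant density in $\mathcal D\setminus\{1\}$. Then there is an automorphism $\psi$ of $(X,\rho)$ such that*

$$
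\limsup_{n\to\infty}\mathcal E_n(f,\psi)\ge\kappa .
$$

We first describe the proof in words. We build a decoy system whose invariant density is tiny but positive on a set $A$ of large Lebesgue measure. On $A$ its labels are the opposite of the usual ones. A consistent learner must eventually learn these labels. We then build a Lebesgue-preserving system whose orbits imitate translates of the decoy for long periods. The learner predicts the exceptional labels on a whole translate of $A$, although in this system they occur only on a very small set.

Rokhlin towers, and constructions that exploit an estimator's assumed consistency, appear in earlier negative results (Györfi et al., 1998; Adams and Nobel, 1998). Deterministic data cause an extra difficulty. A Borel learner can use infinitely many digits of the orbit, while our imitation matches only finitely many. We remove this difficulty by averaging the learner over a compact group, as in the Hunt–Stein invariance argument of statistics.

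Let $\Gamma$ be the group of bijections of $X$ that preserve the first digit of every point and the length of the common prefix of every pair. It is a closed group of isometries of a compact metric space, so it is compact. Its elements preserve $\rho$. With $dh$ its Haar probability measure, define

$$
\bar f_n(y;x_0,\dots,x_n)=\int_\Gamma f_n(hy;hx_0,\dots,hx_n)\,dh .
$$

**Lemma 4.3.** *The digit learner $\bar f$ has the following properties.*

1. *Its value is unchanged when the same $h\in\Gamma$ is applied to all arguments.*
2. *If the $n+2$ arguments have distinct prefixes of length $J$, its value depends only on those prefixes.*
3. *For every $\chi$, $\ \mathcal E_n(\bar f,\chi)=\int_\Gamma\mathcal E_n(f,h\chi)\,dh$.*
4. *If $f$ satisfies the hypothesis of Theorem 4.2, so does $\bar f$.*

*Proof.* Property 1 is invariance of Haar measure.

For property 2, suppose each argument $x$ is replaced by $x'$ with $[x']_J=[x]_J$. Define $h$ on the length-$J$ cylinder containing $x$ by adding $x\oplus x'$, and let $h$ be the identity on the remaining cylinders. Then $h\in\Gamma$, and property 1 applies.

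Property 3 follows from Fubini's theorem, because $b\circ h=b$ and $r\mapsto|r-e|$ is affine on $[0,1]$ for $e\in\{0,1\}$.

Finally, if $\chi$ carries $\rho$ to $p\rho$, then $h\chi$ carries it to $(p\circ h^{-1})\rho$. The two densities have the same distribution. Property 4 follows from property 3 and dominated convergence. ∎

Put $\beta=b\circ R$. We may assume that

$$
\rho\{b=e,\ \beta=e'\}>0\qquad\text{for all }e,e'\in\{0,1\}. \tag{5}
$$

To arrange this, take a set $B$ with $0<\rho(B)\le1/10$ and $B,RB,\dots,R^4B$ disjoint. Assign these five sets the digits $0,0,1,1,0$, and extend the assignment to a partition of $X$ into two sets of measure $1/2$. Conjugate $R$ by an automorphism carrying this partition to the first-digit partition. The collection of copies of $R$ is unchanged.

Let $G$ be the group of automorphisms $\psi$ of $(X,\rho)$ with $b\circ\psi=b$. It is a closed subgroup of the group in Theorem 2.6, so the Baire category theorem applies to it. A neighbourhood base at $\psi_0$ consists of the sets

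$$
\big\{\psi\in G:\ \rho\{[\psi]_j\ne[\psi_0]_j\}<\delta\big\},\qquad j\ge1,\ \delta>0. \tag{6}
$$

For every $\psi\in G$, the label $b(\psi Rw)$ equals $\beta(w)$.

**Lemma 4.4.** *Under the hypotheses of Theorem 4.2, for all $N\ge1$ and $\epsilon>0$ the set*

$$
U_{N,\epsilon}=\{\psi\in G:\ \mathcal E_n(\bar f,\psi)>\kappa-\epsilon\text{ for some }n\ge N\}
$$

*is open and dense in $G$.*

*Proof.* **Openness.** Fix $n$, $\psi\in G$ and $\delta>0$. The points $\psi w,\psi z,\dots,\psi R^nz$ are almost surely distinct. For large $J$ they therefore have distinct length-$J$ prefixes with probability greater than $1-\delta$. Suppose $\psi'\in G$ and $\rho\{[\psi']_J\ne[\psi]_J\}<\delta/(n+2)$. By Lemma 4.3(2), the integrands defining $\mathcal E_n(\bar f,\psi)$ and $\mathcal E_n(\bar f,\psi')$ agree off a set of measure $2\delta$. Thus $\mathcal E_n(\bar f,\cdot)$ is continuous on $G$.

**Density.** Fix a neighbourhood of the form (6). We may increase $j$ and decrease $\delta$, so assume $\delta<\min(\kappa,\epsilon/6)$.

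*Step 1: place some exceptional labels in every cylinder.* The Borel function $\beta\circ\psi_0^{-1}$ can be approximated in measure by functions of finitely many digits. After increasing $j$, there is therefore $v:\{0,1\}^j\to\{0,1\}$ with

$$
\rho\{\beta\ne v([\psi_0]_j)\}<\delta .
$$

For each word $s$ of length $j$, choose

$$
D_s\subset\{[\psi_0]_j=s\},\qquad D_s'\subset\{b=s_1,\ \beta\ne v(s)\}.
$$

By (5) we can take all these sets disjoint, of one common positive measure, and of total measure less than $\delta$. Let $\sigma$ exchange each $D_s$ with $D_s'$ isomorphically and fix all other points. Both sets lie in $\{b=s_1\}$, so $\sigma\in G$.

Put $\psi=\psi_0\sigma$. It differs from $\psi_0$ on a set of measure less than $\delta$, and

$$
\rho\{\beta\ne v([\psi]_j)\}<2\delta. \tag{7}
$$

Each set $F_s=\{[\psi]_j=s,\ \beta\ne v(s)\}$ contains $D_s'$, so it has positive measure.

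*Step 2: construct the decoy.* Choose $0<t<\min_s\rho(F_s)$, and then $p\in\mathcal D$ with $\rho\{0<p<t\}>\kappa-\delta$. Let $q(x)$ be $p$ evaluated at $x$ with its first $j$ digits deleted. Then $q\in\mathcal D\setminus\{1\}$. Put $\nu=q\rho$ and $A=\{0<q<t\}$. We have

$$
\rho(A)>\kappa-\delta,\qquad \nu(Q_s)=2^{-j},\qquad \nu(A\cap Q_s)\le t<\rho(F_s).
$$

Choose $F_s'\subset F_s$ with $\rho(F_s')=\nu(A\cap Q_s)$. By Theorem 2.4 there is an isomorphism $\chi:(X,\rho)\to(X,\nu)$ that sends each $F_s'$ to $A\cap Q_s$ and the rest of $\{[\psi]_j=s\}$ to $Q_s\setminus A$.

Then $[\chi]_j=[\psi]_j$, so $b\circ\chi=b$ and the decoy's label at $\chi w$ is $\beta(w)$. When $\chi w\in A$, this label is $1-v([\chi w]_j)$. Write $\mathbf x_n(z)=(\chi z,\dots,\chi R^nz)$. By Lemma 4.3(4),

$$
\int_A\int\big|\bar f_n(y;\mathbf x_n(z))-\big(1-v([y]_j)\big)\big|\,d\rho(z)\,d\nu(y)\le\mathcal E_n(\bar f,\chi)\to0 .
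$$

The integrand is bounded and $q>0$ on $A$. The integral therefore still tends to zero when $d\nu(y)$ is replaced by $d\rho(y)$. Fix $n\ge N$ for which this new integral is less than $\delta$. Since $|r-e|=1-|r-(1-e)|$ for $r\in[0,1]$ and $e\in\{0,1\}$, we obtain

$$
\iint\big|\bar f_n(y;\mathbf x_n(z))-v([y]_j)\big|\,d\rho(y)\,d\rho(z)\ge\rho(A)-\delta>\kappa-2\delta. \tag{8}
$$

*Step 3: construct a Lebesgue-preserving imitation.* Choose $J>j$ so that, for independent $y,z\sim\rho$, the points $y,\chi z,\dots,\chi R^nz$ have distinct length-$J$ prefixes with probability greater than $1-\delta$. Let $S\subset X$ be the finite set of sequences that vanish outside positions $j+1,\dots,J$.

We construct $a:X\to S$, uniformly distributed and independent of $[\chi]_J$, such that

$$
\rho\{z:\ a(z)=a(Rz)=\dots=a(R^nz)\}>1-\delta. \tag{9}
$$

Take a Rokhlin tower of height $m>2n/\delta$ whose complement has measure less than $\delta/2$. Partition its base according to the list $([\chi R^kz]_J)_{0\le k<m}$. Split each part into $|S|$ pieces of equal measure, and give these pieces the different values in $S$. Extend $a$ so that it is constant up the tower. On the complement of the tower, split each level set of $[\chi]_J$ in the same way.

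Then $a$ is uniform conditionally on $[\chi]_J$. The event in (9) can fail only outside the tower or on its top $n$ levels, which proves (9).

Since $[\chi]_j$ is uniform, $[\chi\oplus a]_J$ is uniform on $\{0,1\}^J$. By Theorem 2.4 there is an automorphism $\psi'$ of $(X,\rho)$ with

$$
[\psi']_J=[\chi\oplus a]_J .
$$

In particular $[\psi']_j=[\psi]_j$. Thus $\psi'$ belongs to $G$ and to the given neighbourhood of $\psi_0$.

*Step 4: compute the error.* Let $w,z\sim\rho$ be independent, and put $y=\psi'(w)\oplus a(z)$. Conditionally on $z$, the point $y$ has law $\rho$. Hence $(y,z)$ has law $\rho\otimes\rho$. Addition of $a(z)$ belongs to $\Gamma$, so

$$
\bar f_n\big(\psi'w;(\psi'R^kz)_{k\le n}\big)=\bar f_n\big(y;(\psi'R^kz\oplus a(z))_{k\le n}\big).
$$

On the event in (9), we have $[\psi'R^kz\oplus a(z)]_J=[\chi R^kz]_J$ for $0\le k\le n$. By the choice of $J$ and Lemma 4.3(2), the right side therefore equals $\bar f_n(y;\mathbf x_n(z))$ off an event of probability $2\delta$.

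Also $[y]_j=[\psi w]_j$, so (7) gives $\beta(w)=v([y]_j)$ off an event of probability $2\delta$. Comparing with (8),

$$
\mathcal E_n(\bar f,\psi')>\kappa-6\delta>\kappa-\epsilon .
$$

Hence $\psi'\in U_{N,\epsilon}$. ∎

*Proof of Theorem 4.2.* By Lemma 4.4 and the Baire category theorem, some $\psi$ lies in $\bigcap_NU_{N,1/N}$. Lemma 4.3(3) and Fatou's lemma for bounded functions give

$$
\kappa\le\limsup_n\mathcal E_n(\bar f,\psi)\le\int_\Gamma\limsup_n\mathcal E_n(f,h\psi)\,dh .
$$

The last integrand is therefore at least $\kappa$ for some $h$, and $h\psi$ is the required automorphism. ∎

**Corollary 4.5.** *Fix any ergodic automorphism $R$ of $([0,1],\rho)$, and consider its copies with invariant density bounded away from zero and infinity. No learner reconstructs all of them. Moreover, no learner is consistent in mean for all of their orbit processes and all binary targets.*

*Proof.* These densities form a symmetric set containing $1$, with $\kappa=1$. By Theorem 4.2, no digit learner has vanishing mean error on all these copies.

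If $\hat\phi_n$ reconstructed each copy $(\phi,\nu)$, then $b\circ\hat\phi_n$ would be such a digit learner. This is because $b$ is continuous except at $1/2$, and $\nu\{\phi=1/2\}=0$.

For the second claim, take $u=b\circ\phi$. The labels $u(x_k)=b(x_{k+1})$ can be read from the orbit, so a consistent learner of these targets would also be such a digit learner. ∎

We can now say exactly what must be known about the density.

**Theorem 4.6.** *Let $\mathcal D$ be a symmetric set of densities on $[0,1]$ containing $1$. Suppose that $\mathcal D$ is convex, or that its members are positive almost everywhere. The following are equivalent.*

1. *$\lim_{t\downarrow0}\sup_{p\in\mathcal D}\rho\{p<t\}=0$.*
2. *The Tikhonov learner (3) is generically consistent for $\{p\rho:p\in\mathcal D\}$.*
3. *Some learner reconstructs every ergodic system with invariant density in $\mathcal D$.*
4. *For some ergodic automorphism $R$, some learner reconstructs every copy of $R$ with invariant density in $\mathcal D$.*

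*Proof.* Section 3.2 and Theorem 3.5 give $1\Rightarrow2$. Proposition 2.2 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

Suppose that 1 fails. If all the densities are positive, then $\kappa(\mathcal D)>0$ by definition. If $\mathcal D$ is convex, $p\in\mathcal D$ and $0<t<1$, then $(1-t/2)p+t/2$ belongs to $\mathcal D$ and lies in $(0,t)$ on $\{p<t/2\}$. So again $\kappa(\mathcal D)>0$. Since $1\in\mathcal D$, Theorem 4.2 and the reduction in Corollary 4.5 show that 4 fails. ∎

Two remarks clarify the scope of the obstruction. First, it concerns measurable targets. If $u$ is continuous $\mu$-almost everywhere, then the nearest neighbour rule converges along generic data, because the data approach every point of the support of $\mu$.

Second, it concerns convergence to zero error. Any tolerance $\epsilon>0$ fixed in advance can be met without prior knowledge, by choosing the readout of least norm with training error at most $\epsilon$. By (1), these readouts eventually exist and stay in a ball. On that ball the training error converges uniformly to the squared $L^2(\mu)$ error, by the equicontinuity argument of Lemma 3.2.

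## 5. Unbounded memory replaces prior knowledge

A recurrent network has access to the inputs that preceded the query. These inputs might seem useless here, since they are unlabelled and the target depends only on the present state. We show that they are enough to tune $\lambda$.

Let $(L_n)$ be a non-decreasing sequence of positive integers. A *learner with memory $L_n$* is a sequence of Borel maps

$$
\hat u_n:X^{L_n}\times(X\times[0,1])^n\to[0,1].
$$

Let $(y_t)$ be an independent copy of the training input process. The learner is *universal* if

$$
\mathbb E\,\big|\hat u_n(y_1,\dots,y_{L_n})-u(y_{L_n})\big|^2\to0
$$

for every stationary ergodic process and every target. For $L_n=1$ this is consistency in mean.

The use of unlabelled test inputs to control complexity is due, in this setting, to Hanneke (2021). His self-adaptive learner is evaluated on an unending test stream, all of whose past it may use. Here the trained predictor has a fixed finite window, which may grow arbitrarily slowly with $n$.

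Write $L=L_n$. For $1\le t\le L$, define

$$
\Delta(y_1,\dots,y_t)=\max_{1\le i\le i'\le t}\ \frac1L\bigg\|\sum_{k=i}^{i'}\big(g(y_k)g(y_k)^\top-\Sigma_n\big)\bigg\| .
$$

Let $\Lambda(y_1,\dots,y_t)$ be the least number $2^m$, with $m\in\mathbb Z$, whose square is at least $\Delta(y_1,\dots,y_t)+1/n$. Put

$$
P(y_1,\dots,y_t)=\operatorname{clip}\big(W_{n,\Lambda(y_1,\dots,y_t)}^\top g(y_t)\big),
\qquad
\hat u_n(y_1,\dots,y_L)=\frac1L\sum_{i=1}^LP(y_i,\dots,y_L). \tag{10}
$$

The prediction is thus an average of clipped Tikhonov readouts, all trained on the original data.

**Theorem 5.1.** *If $L_n\to\infty$, then the learner (10) is universal on every compact metric space $X$. Its mean square error conditional on the training data tends to zero for every generic training sequence. If $L_n$ is bounded, then no learner with memory $L_n$ is universal on $[0,1]$.*

*Proof.* Suppose $L_n\to\infty$. Fix generic training data, and take expectations over $(y_t)$ only. By Jensen's inequality and stationarity, the mean square error is at most

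$$
\mathbb E\,\frac1L\sum_{t=1}^L\big|P(y_1,\dots,y_t)-u(y_t)\big|^2. \tag{11}
$$

The numbers $\Lambda_t=\Lambda(y_1,\dots,y_t)$ are non-decreasing in $t$. For each value $\lambda$ that they take, $T_\lambda=\{t\le L:\Lambda_t=\lambda\}$ is therefore an interval. The definition of $\Lambda$ at the right endpoint of this interval gives

$$
\frac1L\sum_{t\in T_\lambda}g(y_t)g(y_t)^\top
\preceq\frac{|T_\lambda|}L\Sigma_n+\lambda^2I
\preceq\Big(\frac{|T_\lambda|}L+\lambda\Big)(\Sigma_n+\lambda I).
$$

Fix $V\in H$. Apply Lemma 3.3 on each interval and sum. The values $\lambda$ are distinct powers of two, so their sum is at most $2\Lambda_L$. Hence

$$
\frac1L\sum_{t=1}^L\big((W_{n,\Lambda_t}-V)^\top g(y_t)\big)^2\le(1+2\Lambda_L)\,\Psi_{n,\Lambda_L}(V). \tag{12}
$$

Next,

$$
\Delta(y_1,\dots,y_L)\le\|\Sigma_n-\Sigma_\mu\|+\frac2L\max_{t\le L}\bigg\|\sum_{k=1}^t\big(g(y_k)g(y_k)^\top-\Sigma_\mu\big)\bigg\| .
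$$

By Proposition 2.2 and Lemma 3.2, the partial sums on the right are almost surely $o(t)$. Their maximum over $t\le L$ is then $o(L)$. Together with (1), this shows that $\Lambda_L\to0$ almost surely as $n\to\infty$.

We always have $\Delta\le1$, so $\Lambda_L\le2$. By (1) and bounded convergence, the expectation of the right side of (12) tends to $\|V^\top g-u\|^2_{L^2(\mu)}$. Clipping does not increase the distance to $u(y_t)$. Using $(r+r')^2\le2r^2+2r'^2$, we find that the upper limit of (11) is at most $4\|V^\top g-u\|^2_{L^2(\mu)}$. Since $V$ is arbitrary, this upper limit is zero. Universality follows from Proposition 2.2 and bounded convergence.

Now suppose that $L_n=L$ for all large $n$ and that a universal learner exists. Given an ergodic system $(\phi,\mu)$, define a map of $X\times\{0,\dots,L-1\}$ by

$$
(x,i)\mapsto(x,i+1)\quad\text{for }i<L-1,\qquad (x,L-1)\mapsto(\phi(x),0).
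$$

This map is ergodic for the product of $\mu$ and the uniform measure. Its first coordinate is a stationary ergodic process that repeats each point of a $\phi$-orbit $L$ times.

Define an ordinary learner as follows. Repeat each training pair $L$ times, give the first $n$ resulting pairs to the universal learner, and answer a query $y$ using the window $(y,\dots,y)$. This is the universal learner conditioned on both the training sequence and the test window starting at level $0$. That event has probability $L^{-2}$. The ordinary learner's mean square error is therefore at most $L^2$ times that of the universal learner, and tends to zero. This holds for every system and target, contradicting Corollary 4.5. ∎

## 6. Examples

The results distinguish sharply between lower and upper bounds on the invariant density. Fix $0<c\le1$ and $r>0$.

- **A known lower bound suffices.** The family $\{p\ge c\}$ satisfies (2).
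- **A known upper bound does not.** The family $\{p\le1+r\}$ is convex and symmetric, and contains densities vanishing on a set of measure $r/(1+r)$. By Theorem 4.6, reconstruction is impossible however small $r$ is.
- **Most divergence bounds do not suffice.** Every ball of positive radius about $\rho$ in total variation, in $\chi^2(\mu\|\rho)$, or in $\mathrm{KL}(\mu\|\rho)$ contains a family of the preceding kind.
- **A reverse Kullback–Leibler bound suffices.** If $\mu=p\rho$ and $\mathrm{KL}(\rho\|\mu)\le r$, then $\int(p-1-\log p)\,d\rho\le r$. The integrand is non-negative, so $\rho\{p<t\}\le r/(\log(1/t)-1)$ for $t<1/e$. Thus (2) holds however large $r$ is.

Our last example is not convex and involves no reference measure. It allows an unknown, possibly fractal, attractor of known dimension. For $\alpha,c>0$, let $\mathcal M_{\alpha,c}$ consist of the probability measures on $X$ such that

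$$
c<\liminf_{r\downarrow0}\frac{\mu(B(x,r))}{r^\alpha}\le\limsup_{r\downarrow0}\frac{\mu(B(x,r))}{r^\alpha}<\infty
\qquad\text{for }\mu\text{-almost every }x,
$$

where $B(x,r)$ is the open ball.

**Theorem 6.1.** *The family $\mathcal M_{\alpha,c}$ admits a generically consistent learner.*

*Proof.* Let $\mu_n$ be the empirical measure of the inputs. Let $r_n(x)$ be the least $r\in\{2^{-1},\dots,2^{-n}\}$ with $\mu_n(B(x,r))\ge cr^\alpha$. Define $\hat u_n(x)$ to be the average label in $B(x,r_n(x))$, or $0$ if there is no such radius.

Suppose the data are generic for $(\mu,u)$, with $\mu\in\mathcal M_{\alpha,c}$. For almost every $x$ and every sufficiently small $r$, weak convergence gives

$$
\liminf_n\mu_n(B(x,r))\ge\mu(B(x,r))>cr^\alpha .
$$

Thus $r_n(x)$ is eventually defined and tends to zero.

Fix $\epsilon,\eta>0$ and a continuous $v$ with $\|u-v\|_{L^1(\mu)}<\eta$. The measure $\tau_n=n^{-1}\sum_{k<n}|u_k-v(x_k)|\,\delta_{x_k}$ eventually has mass less than $\eta$. Where $r_n(x)$ is defined,

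$$
|\hat u_n(x)-v(x)|\le\sup_{x'\in B(x,r_n(x))}|v(x')-v(x)|+\frac{\tau_n(B(x,r_n(x)))}{c\,r_n(x)^\alpha}.
$$

The first term tends to zero almost everywhere.

Let $X_K=\{x:\mu(B(x,r))\le Kr^\alpha\text{ for all }r>0\}$, so that $\mu(X_K)\to1$ as $K\to\infty$. Let $E_n$ be the subset of $X_K$ where the second term exceeds $\epsilon$. The covering lemma (Heinonen, 2001, Theorem 1.2) selects, from the balls $B(x,r_n(x))$ with $x\in E_n$, a disjoint subfamily whose fivefold enlargements cover $E_n$. If the selected radii are $r_i$, then

$$
\mu(E_n)\le K5^\alpha\sum_ir_i^\alpha\le\frac{K5^\alpha\,\tau_n(X)}{c\epsilon}.
$$

Consequently

$$
\limsup_n\mu\{|\hat u_n-u|>3\epsilon\}\le\mu(X\setminus X_K)+\frac{K5^\alpha\eta}{c\epsilon}+\frac\eta\epsilon .
$$

Let $\eta\to0$ and then $K\to\infty$. This gives convergence in measure, and hence in $L^2(\mu)$ because the functions are bounded. ∎

On $[0,1]$, the Lebesgue differentiation theorem shows that $\mathcal M_{1,c}$ contains every density with values in $\{0\}\cup[c,\infty)$. For $c\le1$ these densities form a symmetric family containing $1$. The family is not contiguous, since the uniform measures on the sets where the $k$th digit is $0$ converge weakly to $\rho$. So convexity cannot simply be omitted from Theorem 3.6 or Theorem 4.6.

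## 7. Conclusions and future work

Exact observations of one ergodic orbit are not enough for a single algorithm to recover every measurable map or target. The obstruction comes from regions that the orbit visits with tiny but positive frequency. A consistent learner must eventually trust the labels it sees there, although those regions may carry much more of the invariant measure than the orbit has yet shown.

We identified two ways to remove the obstruction. One is prior control of the small values of the invariant density. The other is a window of recent inputs whose length is unbounded. In both cases the comparison argument of Hart, Hook and Dawes (2021) gives a consistent algorithm, once $\lambda$ is set by a discrepancy between Gram operators.

Several questions remain. Our characterisation for typical orbits assumes symmetry, and our characterisation for generic data assumes convexity. Theorem 6.1 shows that a criterion for arbitrary families must go beyond contiguity. The systems in Theorem 4.2 can lie in any non-atomic ergodic isomorphism class of invertible maps, but they are observed in coordinates that are only measurable. We do not know whether all measurable targets can be learned when the dynamics is an unknown smooth diffeomorphism. Finally, the learner (10) stores its input window explicitly. It would be useful to know whether a contracting reservoir with a linear readout can perform the same adjustment.
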